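\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\eer}{\widehat{\er}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Minimax-Optimal Task Selection for Multi-Task Learning\\ with Labeled and Unlabeled Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner has to solve $T$ classification tasks. It has $n$ unlabeled examples for each of them and can obtain $m$ labels for only $k$ of them. Pentina and Lampert proved a generalization bound for this setting and asked whether selecting the labeled tasks iteratively would give better guarantees. We determine the minimax error under task smoothness, up to universal constants, for random, one-shot and iterative selection, and for every profile of clustering costs of the tasks. For $r$ clusters and VC dimension $d$, the term $\sqrt{rd/(km)}$ of the earlier guarantee becomes $rd/(km)$, and its term $\sqrt{d/n}$ becomes $\sqrt{(r-1)d/(nT)}+\sqrt{\min\{d,\log r\}/n}$. One round of selection attains this rate, no iterative learner improves on it, and random selection costs an additional $(r-1)/k$. We also prove a high-probability bound that needs no assumption on the tasks, and give problems on which the earlier algorithm has constant error while the error of ours tends to zero.
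\end{abstract}

\section{Introduction}
When a learner faces a very large number of prediction tasks, annotating data for all of them is often out of reach. Pentina and Lampert~\cite{PL} therefore proposed to label a few tasks and to solve the others by transfer, guided by unlabeled data. In their \emph{active task selection} scenario the learner also decides which tasks these are. Their main theorem bounds the average error in terms of the discrepancies between the unlabeled samples, and their algorithm minimizes this bound. It is designed for \emph{smooth} collections of tasks, in which tasks with similar marginal distributions have a good predictor in common.

Two questions remain after that work. The first is whether the bound has the right order. It contains a term of order $\sqrt{d/n}$, where $d$ is the VC dimension and $n$ is the size of a single unlabeled sample. This term does not decrease when there are more tasks or more labels, and it makes the bound vacuous for $n\le d$. The second question is posed in the conclusion of~\cite{PL}: does it help to select the tasks one after another, looking at the labels in between?

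Our main result answers both questions by determining the minimax error under task smoothness up to universal constants. Both statistical terms of the earlier guarantee can be improved by polynomial factors. The term that depends on the labels is squared. The VC dimension has to be compared only with the amount of unlabeled data in a whole cluster of tasks, and not with that of a single task. The optimal rate is attained by selecting all tasks at once, and the matching lower bound holds for iterative learners. We also determine the rate for randomly selected tasks, which shows how much active selection is worth.

The main obstacle is that for $n\ll d$ the discrepancy between two tasks cannot be estimated from their samples. Our algorithm compares entire partitions of the set of tasks instead. It also satisfies a generalization bound of the type given in~\cite{PL}, for which no smoothness is assumed.

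\subsection{Related Work}
The bound of~\cite{PL} builds on the theory of domain adaptation~\cite{BD,MMR}, and the idea of annotating representative domains goes back to~\cite{Blitzer}. Later discrepancy-based methods for weighting several sources, such as~\cite{KL,MMRSW}, take the labeled tasks as given and use some labels from the target.

The closest later work that we know is by Zakerinia, Scott and Lampert~\cite{ZSL}. They prove a PAC-Bayesian bound for the case that a random subset of the tasks is labeled. Their bound is computable from the data, which ours are not. It does not cover active selection, and it has a between-task term of order $k^{-1/2}$ that does not decrease with the number of labels per task. Minimax rates for multi-task learning with a shared optimal classifier are studied in~\cite{HK,HX}, and active sampling of source tasks for a shared linear representation in~\cite{CDJ}. We are not aware of an earlier lower bound for the selection problem of~\cite{PL}.

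We use several known techniques. Building candidates on one part of the data and choosing between them by pairwise tests on another is the minimum distance method~\cite{Yatracos,DL}, which we penalize in the manner of~\cite{GL}. Rates that consist of an estimation term and a clustering term are familiar from block models~\cite{GLZ}. We avoid a logarithmic factor by voting over three empirical risk minimizers, following Aden-Ali et al.~\cite{AHLZ} (see also~\cite{RZ}); Lemma~\ref{lem:joint} is an adaptation of their argument. The relation between joint error and disagreement that lets us transfer the vote was used for domain adaptation in~\cite{Germain}. Lemma~\ref{lem:round} follows the filtering technique for $k$-medians~\cite{CGTS}. The lower bounds combine Assouad's method and a $\chi^2$ computation for mixtures~\cite{Tsybakov} with the singleton classes that are hard for active learning~\cite{HY}.

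\section{Optimal MTL with Labeled and Unlabeled Tasks}
We work in the model of~\cite{PL}. Task $t\in[T]=\{1,\dots,T\}$ consists of a distribution $D_t$ on $\X$ and a labeling function $f_t:\X\to\{-1,1\}$. The quality of predictors $h_1,\dots,h_T$ is measured by
\[
\er(h_1,\dots,h_T)=\frac1T\sum_{t=1}^T\er_t(h_t),\qquad \er_t(h)=D_t(h\ne f_t).
\]
For a hypothesis set $\cH$ of VC dimension at most $d$ we write
\[
\disc(P,Q)=\sup_{h,h'\in\cH}|P(h\ne h')-Q(h\ne h')|,\qquad
\lambda_{st}=\inf_{h\in\cH}\big(\er_s(h)+\er_t(h)\big),
\]
and $\disc_{st}=\disc(D_s,D_t)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

The learner sees independent samples $S_t$ of $n$ i.i.d.\ points from $D_t$. For each task in a set $I$ of at most $k$ tasks it receives the labels at $m$ uniformly random distinct positions of the sample. We distinguish three protocols. In the \emph{passive} one, $I$ is a uniformly random $k$-subset, independent of the data. In the \emph{one-shot} protocol the learner chooses $I$ from the unlabeled data. In the \emph{iterative} protocol each choice may also depend on the labels received so far. Learners may randomize and may output predictors outside $\cH$.

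We describe a collection of tasks by its smoothness and by its $r$-medoid costs:
\begin{align}
\lambda_{st}&\le\lambda_0+L\disc_{st}&&\text{for all }s,t\in[T],\label{eq:smooth}\\
\min_{|K|\le r}\frac1T\sum_{t=1}^T\min_{i\in K}\disc_{ti}&\le\Delta_r&&\text{for all }r\in[k],\label{eq:profile}
\end{align}
where $K$ ranges over nonempty sets of tasks. Condition~\eqref{eq:smooth} is a quantitative form of the task smoothness of~\cite{PL}. Condition~\eqref{eq:profile} is no restriction, since the numbers $\Delta_r$ are arbitrary. The minimax error of a protocol is
\[
\cR=\sup_{(\X,\cH):\,\operatorname{VC}(\cH)\le d}\ \ \inf_{\text{learners}}\ \ \sup_{\text{tasks with \eqref{eq:smooth}, \eqref{eq:profile}}}\E\,\er(h_1,\dots,h_T).
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$, $1\le m\le n$, $1\le k\le T/2$, $L\ge1$ and $\lambda_0,\Delta_1,\dots,\Delta_k\ge0$, and put
\begin{equation}\label{eq:V}
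V_r=\frac{rd}{km}+L\sqrt{\frac{(r-1)d}{nT}}+L\sqrt{\frac{\min\{d,\log r\}}{n}}.
\end{equation}
Then
\begin{align}
\cR_{\textup{iterative}}\asymp\cR_{\textup{one-shot}}&\asymp\min\Big\{1,\ \lambda_0+\min_{r\in[k]}\big(L\Delta_r+V_r\big)\Big\},\label{eq:active}\\
\cR_{\textup{passive}}&\asymp\min\Big\{1,\ \lambda_0+\min_{r\in[k]}\Big(L\Delta_r+V_r+\frac{r-1}{k}\Big)\Big\}.\label{eq:passive}
\end{align}
\end{theorem}

Our second theorem assumes neither~\eqref{eq:smooth} nor~\eqref{eq:profile}. Let $\Lambda^I$ be the set of probability vectors supported on $I$, and for $\alpha=(\alpha^1,\dots,\alpha^T)$ let $\|\alpha\|_{2,1}=\sum_t\|\alpha^t\|_2$. Our learner reserves a part of every sample for training. We denote by $\eer_i(h)$ the error of $h$ on the labeled points in the reserved part of $S_i$, and set it to zero if there are none.

\begin{theorem}\label{thm:bound}
Let $d\ge1$, $n\ge3$, $1\le m\le n$, $1\le k\le T$, $\delta\in(0,1)$ and $u=\log(11/\delta)$. There is a one-shot learner that produces a set $\hat I$ of at most $k$ tasks and weights $\hat\alpha^1,\dots,\hat\alpha^T\in\Lambda^{\hat I}$ with the following property. For every collection of tasks, with probability at least $1-\delta$, all $h_1,\dots,h_T\in\cH$ satisfy
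\begin{equation}\label{eq:bound}
\er(h_1,\dots,h_T)\le\frac1T\sum_{t=1}^T\sum_{i\in\hat I}\hat\alpha^t_i\,\eer_i(h_t)+\frac1T\sum_{t=1}^T\sum_{i\in\hat I}\hat\alpha^t_i\lambda_{ti}+cR,
\end{equation}
where $c$ is a universal constant and
\begin{align*}
R&=\min_{|I|\le k}\ \min_{\alpha^1,\dots,\alpha^T\in\Lambda^I}F(I,\alpha)+\sqrt{\frac{\min\{d,\log k\}+u}{n}},\\
F(I,\alpha)&=\frac1T\sum_{t=1}^T\sum_{i\in I}\alpha^t_i\disc_{ti}+\sqrt{\frac{du}{m}}\,\frac{\|\alpha\|_{2,1}}{T}.
\end{align*}
On the same event, $\frac1T\sum_t\sum_i\hat\alpha^t_i\disc_{ti}\le cR$.
\end{theorem}

\noindent\textbf{Proof Sketch} (complete proofs are in Appendices~\ref{app:main} and~\ref{app:bound}).

\textbf{Step 1.} Every partition of the tasks gives an estimate of all $T$ marginals, obtained by pooling one third of the data within each cell. There are at most $r^T$ partitions with $r$ cells, and the second third of the data provides about $nT/3$ points for choosing among them. The choice therefore costs $\sqrt{T\log r/(nT)}$, which depends on neither $T$ nor $d$.

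\textbf{Step 2.} Step 1 controls the discrepancies only on average, so we draw the labeled tasks at random within the cells. In every cell we train three hypotheses and let them vote. The vote is not in $\cH$, so the usual transfer inequality does not apply to it. However, the probability that two voters err together is a linear combination of their errors and their disagreement, and each of these does transfer. For Theorem~\ref{thm:bound} we show in addition that every pair $(I,\alpha)$ can be rounded to a partition at the loss of a constant factor.

\textbf{Step 3.} For the lower bound, let $\epsilon$ be the claimed rate with $\lambda_0=0$, and let $r$ be the first index with $V_r>\epsilon/2$. Every collection with at most $r$ distinct marginals and diameter at most $\epsilon/(2L)$ then satisfies all the constraints~\eqref{eq:profile}. For each term of $V_r$ we construct a hard collection of this kind.\qed

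\section{Explanation and Interpretation}\label{sec:interpretation}
Theorem~1 of~\cite{PL} has the shape of~\eqref{eq:bound}. In place of $cR$ it has an empirical analog of $F$ and two further terms, $C+D$, of order $\sqrt{(d\log(nT)+\log(1/\delta))/n}$. Theorem~\ref{thm:bound} replaces $d\log(nT)$ by $\min\{d,\log k\}$. It also uses the true discrepancies, which matters because the empirical ones can be of order $\sqrt{d/n}$ even for identical tasks. The price is the constant $c$, the product $du$ in $F$, and the fact that $R$ is not computable from the data.

Under~\eqref{eq:smooth} and~\eqref{eq:profile} with $L=1$, the theorem of~\cite{PL}, evaluated at weights that are uniform within clusters, gives up to logarithmic factors
\begin{equation}\label{eq:old}
\lambda_0+\min_{r\in[k]}\Big(\Delta_r+\sqrt{\frac{rd}{km}}\Big)+\sqrt{\frac dn}.
\end{equation}
The rate~\eqref{eq:active} is never of larger order. The three terms in~\eqref{eq:V} are the costs of learning $r$ predictors from $km$ labels, of finding $r$ clusters from $nT$ unlabeled points, and of assigning a task to its cluster from $n$ points.

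Since $(r-1)/k\le(m/d)V_r$, active selection gains at most a factor of order $1+m/d$ over random selection. This factor is attained for $k\ge2$, $\Delta_1=\dots=\Delta_{k-1}=1$, $\Delta_k=0$ and large $n$. Thus, in the minimax sense, choosing the tasks is useful only when a single task provides many more than $d$ labels, and choosing them iteratively brings no further gain.

We now describe the algorithm. Let $n\ge3$ and $n'=\lfloor n/3\rfloor\ge n/5$. Let $S'_t$ be the first $n'$ points of $S_t$ and $S''_t$ the next $n'$ points. The remaining positions, at least $n/3$ of them, are \emph{reserved}. We identify samples with their empirical distributions. Bold letters denote $T$-tuples of distributions, and
\[
\|\bP-\bP'\|=\frac1T\sum_{t=1}^T\disc(P_t,P'_t).
\]
A \emph{partition} $\pi$ divides $[T]$ into $|\pi|\le k$ nonempty cells $J_a$ with weights $p_a=|J_a|/T$. For $t\in J_a$ let $Q^\pi_t=|J_a|^{-1}\sum_{s\in J_a}S'_s$. For every ordered pair of partitions we choose, as a function of $\bS'$, signs $\omega_t$ and sets $A_t$ of the form $\{h\ne h'\}$ with $h,h'\in\cH$ such that the linear functional
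\[
\Psi_{\pi\pi'}(\bP)=\frac1T\sum_{t=1}^T\omega_tP_t(A_t)\qquad\text{satisfies}\qquad\Psi_{\pi\pi'}(\bQ^\pi-\bQ^{\pi'})=\|\bQ^\pi-\bQ^{\pi'}\|.
\]
This is possible because the $Q^\pi_t$ have finite support. With the constant $c_1$ of Lemma~\ref{lem:vc} put
\[
\zeta=c_1\sqrt{d/n'},\qquad\nu(\pi)=\min\big\{\zeta,\sqrt{2\log|\pi|/n'}\big\}.
\]
For a deterministic penalty $\Gamma(\pi)\ge0$, which represents the cost of learning within the cells, let
\begin{equation}\label{eq:crit}
\crit(\pi)=\max_{\pi'}\big\{|\Psi_{\pi\pi'}(\bQ^\pi-\bS'')|-\nu(\pi')\big\}+2\nu(\pi)+\Gamma(\pi).
\end{equation}
An \emph{allocation} for $\pi$ is a list of integers $1\le k_a\le|J_a|$ with $\sum_ak_a\le k$.

\medskip\noindent
\fbox{\parbox{0.96\linewidth}{\raggedright
\textbf{Algorithm 1.}\\
1. find a partition $\hat\pi$ that minimizes~\eqref{eq:crit}, and fix an allocation for it\\
2. in each cell let $J^\circ_a$ be the $\max\{k_a,\lceil|J_a|/2\rceil\}$ tasks with the smallest $\disc(S''_t,Q^{\hat\pi}_t)$\\
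3. draw a uniformly random $k_a$-subset $I_a\subseteq J^\circ_a$ and request labels for $\hat I=\bigcup_aI_a$\\
4. in each cell give every labeled point at a reserved position one of three colors uniformly at random, minimize the training error over $\cH$ for each color, and use the majority vote for all tasks of the cell
}}

\medskip
For~\eqref{eq:active} the penalty is $\Gamma(\pi)=|\pi|d/(Lkm)$, so the algorithm finds the number of clusters by itself. The values $\Delta_r$ are needed only to recognize the case that $r=1$ is optimal, in which the clustering is skipped. For Theorem~\ref{thm:bound} we use steps 1--3 with a different penalty and weight all reserved labeled points of a cell equally.

\section{Examples}
\textbf{Parametric families.} Let $\Delta_r=r^{-1/\kappa}$, which is the typical behavior of a $\kappa$-parameter family of marginals, and let $\lambda_0=0$, $L=1$, $km\ge d$ and $n\to\infty$. The earlier guarantee~\eqref{eq:old} is $k^{-1/\kappa}+(d/(km))^{1/(\kappa+2)}$. The optimal rate is $k^{-1/\kappa}+(d/(km))^{1/(\kappa+1)}$. With random selection the first term becomes $k^{-1/(\kappa+1)}$.

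\medskip\noindent\textbf{Small samples.} The gap to~\cite{PL} is not only one of analysis.

\begin{proposition}\label{prop:fail}
Let $2\le k\le T/2$, $m=n\ge3$ and $d=n+2$. There is a problem with at most two distinct tasks that satisfies~\eqref{eq:smooth} with $\lambda_0=0$ and $L=1$, on which the algorithm of~\cite{PL} has expected error at least $1/8$, while Algorithm~1 has expected error $O(k^{-1}+T^{-1/2}+n^{-1/2})$.
\end{proposition}

\noindent\textbf{Prescribed labeled tasks.} The theorem of~\cite{PL} also covers an arbitrary fixed set $I$, whereas ours require $I$ to be selected or random. This restriction is necessary: for a fixed set the term $\sqrt{d/n}$ cannot be removed, even if half of the labeled tasks coincide with all the unlabeled ones.

\begin{proposition}\label{prop:fixed}
Fix a set $I$ of even size $k$ with $2\le k\le T/2$, and let $d\ge2\log_2k$. For some $\cH$ of VC dimension at most $d$, every learner that receives labels for $I$ has expected error $\gtrsim\min\{1,\sqrt{d/n}\}$ on a problem that satisfies~\eqref{eq:smooth} with $\lambda_0=0$ and $L=1$, and in which all tasks except $k/2$ labeled ones are identical.
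\end{proposition}

By Theorem~\ref{thm:main}, random selection solves these same problems with error $O(k/T+d/(km))$. Both propositions are proved in Appendix~\ref{app:examples}.

\section{Conclusion}
We determined the minimax error of multi-task learning with labeled and unlabeled tasks under task smoothness, for three ways of selecting the labeled tasks. The optimal learner pools unlabeled data across tasks and needs only one round of selection.

Our answer to the question of~\cite{PL} concerns the worst case under~\eqref{eq:smooth} and~\eqref{eq:profile}. It does not exclude gains from iteration for particular hypothesis sets or under other assumptions, and we have not determined the dependence on $L$ for $L<1$. Moreover, step~1 of the algorithm searches over all partitions. It would be interesting to know for which hypothesis sets the same rates can be reached in polynomial time.

\appendix
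\section{Preliminaries}
We collect the known facts on which the proofs rely. We make the usual measurability assumptions and break ties by fixed rules.

\begin{lemma}[Theorem 2 in~\cite{BD}]\label{lem:transfer}
For all tasks $t,i$ and all $h\in\cH$, $\er_t(h)\le\er_i(h)+\disc_{ti}+\lambda_{ti}$.
\end{lemma}

\begin{lemma}[Chapters 3 and 4 in~\cite{DL}]\label{lem:vc}
Let $\hat P$ be the empirical distribution of $N$ independent points and $P$ the average of their laws. Let $A$ range over the disagreement sets $\{h\ne h'\}$, or over the error sets $\{(x,y):h(x)\ne y\}$, of $\cH$. Then $\E\sup_A|\hat P(A)-P(A)|\le c_1\sqrt{d/N}$ for a universal constant $c_1$.
\end{lemma}

This is usually stated for identically distributed points. Its proof consists of symmetrization, which needs only independence, and a chaining bound that holds for any fixed points. Both families have VC dimension $O(d)$.

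\begin{lemma}[\cite{McD}; Theorems 2 and 4 in~\cite{Hoeffding}]\label{lem:conc}
Let $Y$ be a function of $N$ independent variables that changes by at most $b$ when one of them is changed. Then for $y>0$ each of $\Pr(Y-\E Y\ge y)$ and $\Pr(\E Y-Y\ge y)$ is at most $\exp(-2y^2/(Nb^2))$. The same holds if $Y$ is the sum of $N$ values in $[0,b]$ that form one or several independent samples without replacement from finite populations.
\end{lemma}

We also use the norm $\|Y\|_\psi=\inf\{b>0:\E e^{Y^2/b^2}\le2\}$. Markov's inequality gives $\Pr(Y>\|Y\|_\psi\sqrt u)\le2e^{-u}$. If $Y\ge0$ and $\Pr(Y>y)\le e^{-2y^2/b^2}$ for all $y>0$, then $\E e^{Y^2/b^2}\le1+\int_1^\infty v^{-2}dv=2$, so $\|Y\|_\psi\le b$. Finally, total variation and $\chi^2$-divergence satisfy $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and a test between two equally likely distributions errs with probability at least $(1-\mathrm{TV})/2$.

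\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Since $\cR_{\textup{iterative}}\le\cR_{\textup{one-shot}}$, we need upper bounds for the one-shot and passive protocols, and lower bounds for the iterative and passive ones.

\subsection{Bound the error of the selected partition}
For a partition $\pi$ define
\[
W(\pi)=\sum_a\frac{p_a}{|J_a|^2}\sum_{s,t\in J_a}\disc_{st},\qquad U(\pi)=\sum_ap_a\sqrt{\frac{d}{n|J_a|}}.
\]
From $\sqrt T\le\sum_a\sqrt{|J_a|}\le\sqrt{|\pi|T}$ we get $\sqrt{d/(nT)}\le U(\pi)\le\sqrt{|\pi|d/(nT)}$.

\begin{lemma}\label{lem:select}
For every fixed partition $\pi$ and $u>0$, with probability at least $1-6e^{-u}$,
\[
\|\bQ^{\hat\pi}-\bD\|+\Gamma(\hat\pi)\lesssim W(\pi)+U(\pi)+\nu(\pi)+\Gamma(\pi)+\sqrt{u/(nT)}.
\]
The expectation of the left-hand side satisfies the same bound without the last term.
\end{lemma}

\begin{proof}
Put $z=\sqrt{u/(2n'T)}$ and condition on $\bS'$. Each $\Psi_{\pi_1\pi_2}(\bS''-\bD)$ is a centered sum of $n'T$ independent terms with range $1/(n'T)$. By Lemma~\ref{lem:conc}, its absolute value exceeds $\sqrt{2\log r/n'}+z$ with probability at most $2r^{-4T}e^{-u}$. We apply this with $r=\max\{|\pi_1|,|\pi_2|\}$. At most $r^{2T}$ pairs have a given $r$, so the total failure probability is at most $2e^{-u}\sum_rr^{-2T}\le4e^{-u}$.

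Moreover, $|\Psi_{\pi_1\pi_2}(\bS''-\bD)|\le\|\bS''-\bD\|$ for all pairs. By Lemmas~\ref{lem:vc} and~\ref{lem:conc} this is at most $\zeta+z$ with probability at least $1-e^{-u}$. On these events
\begin{equation}\label{eq:noise}
|\Psi_{\pi_1\pi_2}(\bS''-\bD)|\le\nu(\pi_1)+\nu(\pi_2)+z\qquad\text{for all }\pi_1,\pi_2.
\end{equation}
Write $b=\|\bQ^\pi-\bD\|$. By~\eqref{eq:noise}, $\crit(\hat\pi)\le\crit(\pi)\le b+3\nu(\pi)+\Gamma(\pi)+z$. Also,
\begin{align*}
\|\bQ^{\hat\pi}-\bQ^\pi\|&\le|\Psi_{\hat\pi\pi}(\bQ^{\hat\pi}-\bS'')|+|\Psi_{\hat\pi\pi}(\bS''-\bQ^\pi)|\\
&\le\big[\crit(\hat\pi)+\nu(\pi)-2\nu(\hat\pi)-\Gamma(\hat\pi)\big]+\big[b+\nu(\pi)+\nu(\hat\pi)+z\big].
\end{align*}
The triangle inequality now gives
\[
\|\bQ^{\hat\pi}-\bD\|+\Gamma(\hat\pi)\le3b+5\nu(\pi)+\Gamma(\pi)+2z.
\]
Let $\bar D_a$ be the average of the marginals in $J_a$. By convexity, $\frac1T\sum_a\sum_{t\in J_a}\disc(D_t,\bar D_a)\le W(\pi)$. Lemma~\ref{lem:vc}, applied to the pooled sample of each cell, thus gives $\E b\le W(\pi)+\sqrt5c_1U(\pi)$. Changing one point of $\bS'$ in cell $a$ changes $b$ by at most $p_a/(n'|J_a|)=1/(n'T)$. Hence $b\le\E b+z$ with probability at least $1-e^{-u}$, which proves the first claim. The second follows by integration, since $\hat\pi$ does not depend on $u$ for a fixed $\Gamma$, and $1/\sqrt{nT}\le U(\pi)$.
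\end{proof}

\subsection{Bound the error within a cell}
Write $E_h=\{(x,y):h(x)\ne y\}$. The next lemma carries the dyadic argument of~\cite{AHLZ} over to samples that need not be realizable or identically distributed, by means of an offset symmetrization as in~\cite{LRS}.

\begin{lemma}\label{lem:joint}
Let $Z_1,\dots,Z_N$ be independent labeled examples, $P$ the average of their laws and $\tau=\inf_{h\in\cH}P(E_h)$. Let $g$ minimize the training error over $\cH$ and let $g'$ be an independent copy of $g$. Then $\E P(E_g\cap E_{g'})\le12\tau+160d/N$.
\end{lemma}

\begin{proof}
Let $\hat P$ be the empirical distribution. We first show that for every fixed set $B$,
\begin{equation}\label{eq:offset}
\E\sup_{h\in\cH}\big[P(E_h\cap B)-3\hat P(E_h\cap B)\big]\le\frac{4d}{N}\log\Big(e+\frac{eNP(B)}{d}\Big).
\end{equation}
Let $\phi$ range over the indicators of the sets $E_h\cap B$, and let $Z'_l$ be an independent copy of $Z_l$. We have
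\[
\phi(Z'_l)-3\phi(Z_l)=2\big(\phi(Z'_l)-\phi(Z_l)\big)-\phi(Z'_l)-\phi(Z_l).
\]
Swapping $Z_l$ and $Z'_l$ according to uniform signs $\varepsilon_l$ bounds the left-hand side of~\eqref{eq:offset} by $\frac2N\E\sup_\phi\sum_l(2\varepsilon_l-1)\phi(Z_l)$. Since $\E e^{(2\varepsilon_l-1)/2}=e^{-1/2}\cosh1\le1$, the expectation of the supremum over the signs is at most twice the logarithm of the number of vectors $(\phi(Z_l))_l$. By Sauer's lemma this number is at most $(e+eN\hat P(B)/d)^d$. Jensen's inequality gives~\eqref{eq:offset}.

Let $\rho(z)=\Pr(z\in E_g)$. For $j\ge1$ put $B_j=\{2^{-j}<\rho\le2^{1-j}\}$, $v_j=P(B_j)$ and $\tau_j=\E\hat P(E_g\cap B_j)$. Then $\sum_j\tau_j\le\E\hat P(E_g)\le\tau$. We use~\eqref{eq:offset} and the inequality $\log(e+ey)\le\log b+(1+y)/b$ with $b=2^{j+3}$:
\[
2^{-j}v_j\le\E P(E_g\cap B_j)\le3\tau_j+\frac{4d(j+3)}{N}+2^{-j-1}v_j.
\]
So $2^{-j}v_j\le6\tau_j+8(j+3)d/N$, and
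\[
\E P(E_g\cap E_{g'})=\int\rho^2\,dP\le\sum_{j\ge1}4\cdot2^{-j}\Big(6\tau_j+\frac{8(j+3)d}{N}\Big)\le12\tau+\frac{160d}{N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:vote}
Let $K$ be a fixed set of $s\ge1$ labeled tasks, and suppose that at least a third of the positions are reserved. The vote $h$ that step 4 computes from $K$ satisfies, for every task $t$,
\[
\E\,\er_t(h)\lesssim\frac1s\sum_{i\in K}(\disc_{ti}+\lambda_{ti})+\frac{d}{sm}.
\]
\end{lemma}

\begin{proof}
The number $N_j$ of points with color $j$ is a sum of nonpositively correlated indicators, with mean at least $sm/9$. Its variance is at most its mean, so $\Pr(N_j<sm/18)\le36/(sm)$. We may therefore condition on positions and colors for which $N_j\ge sm/18$ for $j=1,2,3$. The three minimizers $g_j$ are then independent. With $\rho_j(x)=\Pr(g_j(x)\ne f_t(x))$ and independent copies $g'_j$,
\[
\E\,\er_t(h)\le\sum_{j<l}\int\rho_j\rho_l\,dD_t\le\sum_j\int\rho_j^2\,dD_t=\sum_j\E\,e_t(g_j,g'_j),
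\]
where $e_t(g,g')=D_t(g\ne f_t,\,g'\ne f_t)$. For binary labels $2e_t(g,g')=\er_t(g)+\er_t(g')-D_t(g\ne g')$. By Lemma~\ref{lem:transfer}, all $g,g'\in\cH$ therefore satisfy
\begin{equation}\label{eq:jointtransfer}
e_t(g,g')\le e_i(g,g')+\tfrac32\disc_{ti}+\lambda_{ti}.
\end{equation}
Fix $j$, and let $\alpha_i\le18/s$ be the fraction of the points of color $j$ that come from task $i$. Average~\eqref{eq:jointtransfer} with these weights and apply Lemma~\ref{lem:joint} to $\sum_i\alpha_ie_i(g_j,g'_j)$. The claim follows because, again by Lemma~\ref{lem:transfer},
\[
\tau\le\inf_{g\in\cH}\er_t(g)+\sum_i\alpha_i(\disc_{ti}+\lambda_{ti})\le\sum_i\alpha_i(\disc_{ti}+2\lambda_{ti}).\qedhere
\]
\end{proof}

\subsection{Upper-bound the minimax error}\label{app:upper}
Let $r$ attain the inner minimum in~\eqref{eq:active} or~\eqref{eq:passive}, respectively. Assigning each task to the nearest of $r$ optimal medoids gives a partition $\pi$ with $|\pi|\le r$ and $W(\pi)\le2\Delta_r$.

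If $r=1$, we reserve all positions, label a uniformly random $k$-subset and run step 4 with a single cell. Lemma~\ref{lem:vote} and~\eqref{eq:smooth} give $\E\,\er\lesssim\lambda_0+LW(\pi)+d/(km)$, as required. If $r\ge2$ and $n\le2$, then $V_r\gtrsim1$ and there is nothing to prove. So let $r\ge2$ and $n\ge3$. From now on $J_a$ denotes the cells of $\hat\pi$, and $X_t=\disc(D_t,Q^{\hat\pi}_t)$. Two tasks $t,i$ in the same cell satisfy $\disc_{ti}\le X_t+X_i$.

\paragraph{One-shot selection.}
Take $\Gamma(\pi')=|\pi'|d/(Lkm)$. Set $k_a=1$ if $|\hat\pi|>k/2$, and $k_a=\lceil kp_a/2\rceil$ otherwise. In both cases this is an allocation with $\sum_ap_a/k_a\le2|\hat\pi|/k$. Since $|J^\circ_a|\ge|J_a|/2$,
\begin{equation}\label{eq:avgdisc}
\E\Big[\frac1T\sum_a\sum_{t\in J_a}\frac1{k_a}\sum_{i\in I_a}\disc_{ti}\ \Big|\ \bS',\bS''\Big]\le3\|\bQ^{\hat\pi}-\bD\|.
\end{equation}
The cells and the sets $I_a$ are independent of the reserved points and of the labeled positions. So Lemma~\ref{lem:vote} applies conditionally, and together with~\eqref{eq:smooth} it gives
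\begin{equation}\label{eq:upper}
\E\,\er\lesssim\lambda_0+L\,\E\big[\|\bQ^{\hat\pi}-\bD\|+\Gamma(\hat\pi)\big].
\end{equation}
By Lemma~\ref{lem:select} and $r\le2(r-1)$, this is $\lesssim\lambda_0+L\Delta_r+V_r$.

\paragraph{Passive selection.}
Take $\Gamma(\pi')=\frac{|\pi'|}{L}(\frac{d}{km}+\frac1k)$, and replace steps 2 and 3 by $I_a=I\cap J_a$. Given $\hat\pi$, the number $k_a=|I_a|$ has mean $kp_a$ and variance at most $kp_a$. Thus $k_a<kp_a/2$ has probability at most $4/(kp_a)$, and the cells in which this happens contribute at most $4|\hat\pi|/k$ to the expected error. The other cells have $p_a/k_a\le2/k$. Given $k_a$, the set $I_a$ is uniform in $J_a$, so~\eqref{eq:avgdisc} holds for the sum over these cells. We obtain~\eqref{eq:upper} again, and Lemma~\ref{lem:select} gives the upper bound in~\eqref{eq:passive}.

\subsection{Construct problems with hidden signs}\label{app:signs}
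Let $\cH^0$ be a class on a set $\X^0$ that contains the constant $-1$. Take distributions $P_t$ on $\X^0$, signs $\sigma_t$ and $q\le1/2$. Add a new point $x_*$, and let $\cH$ consist of both extensions of every member of $\cH^0$. With $\delta_x$ for the point mass at $x$, the \emph{signed problem} is
\[
D_t=(1-q)P_t+q\delta_{x_*},\qquad f_t=-1\text{ on }\X^0,\qquad f_t(x_*)=\sigma_t.
\]
Here $\disc_{st}=(1-q)\disc(P_s,P_t)$ and $\lambda_{st}\le q\one[\sigma_s\ne\sigma_t]$. So~\eqref{eq:smooth} holds if for some $\beta\ge0$
\begin{equation}\label{eq:sep}
q\le\lambda_0+L\beta/4\qquad\text{and}\qquad\disc(P_s,P_t)\ge\beta/2\ \text{ whenever }\sigma_s\ne\sigma_t.
\end{equation}

\begin{lemma}\label{lem:signs}
Consider a random signed problem with independent uniform signs. Suppose that for every $t$ and all values of the other signs, the laws of the unlabeled data given $\sigma_t=1$ and given $\sigma_t=-1$ are at total variation at most $1/4$. Then every iterative learner has $\E\,\er\ge q/8$.
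\end{lemma}

\begin{proof}
A test for $\sigma_t$ that knows the unlabeled data and the other signs can simulate the learner until it selects task $t$. If that happens, the test outputs a random sign, and otherwise it outputs $h_t(x_*)$. Its error probability is at least $3/8$. Hence $\Pr(h_t(x_*)\ne\sigma_t)+\frac12\Pr(t\in I)\ge3/8$. Average over $t$ and use $|I|\le T/2$.
\end{proof}

We use two choices of $\cH^0$. The \emph{singleton class} on $\{0,\dots,T\}$ consists of the functions with at most one positive point, and gives $\operatorname{VC}(\cH)=2$. The \emph{coordinate class} on $\{-1,1\}^M$, with $M\le2^{d-2}$, consists of the $M$ coordinates and the constant $-1$. It gives $|\cH|=2(M+1)\le2^d$, and so $\operatorname{VC}(\cH)\le d$.

Let $P_0$ be uniform on the cube. For $\beta\le1$, $\theta\in[M]$ and a sign $\sigma$, let $P_{\theta,\sigma}$ have density $1+\beta\sigma x_\theta$ with respect to $P_0$. All these distributions are within total variation $\beta$ of each other. The set $\{x_\theta=1\}$ shows that $P_{\theta,\sigma}$ has discrepancy at least $\beta/2$ from $P_0$ and from every $P_{\theta',-\sigma}$.

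Suppose that $\theta$ is uniform and that, given $\theta$, we draw $N$ independent points, each from $(1-q)P_{\theta,\sigma}+q\delta_{x_*}$ with its own fixed sign. Compare their law with $((1-q)P_0+q\delta_{x_*})^N$. Under the latter, the product of the likelihood ratios for $\theta$ and $\theta'$ has expectation $1$ if $\theta\ne\theta'$, and at most $(1+\beta^2)^N$ if $\theta=\theta'$. Therefore
\begin{equation}\label{eq:chi}
\chi^2\le(e^{N\beta^2}-1)/M.
\end{equation}

\subsection{Lower-bound the minimax error}
An iterative learner can imitate a passive one, so Lemma~\ref{lem:signs} and Cases 0--2 below apply to both protocols. With the singleton class, identical $P_t$, $\beta=0$ and $q=\min\{1,\lambda_0\}/2$, the lemma gives $\cR\gtrsim\min\{1,\lambda_0\}$.

Let $\tilde V_r=V_r$ for the iterative protocol and $\tilde V_r=V_r+(r-1)/k$ for the passive one. Put
\[
\epsilon=\min\Big\{1,\min_{r\in[k]}(L\Delta_r+\tilde V_r)\Big\},\qquad\gamma=\frac{\epsilon}{2L}\le\frac12.
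\]
It remains to show $\cR\gtrsim\epsilon$. Note that $\tilde V_r\le\epsilon/2$ implies $\Delta_r\ge\gamma$.

\paragraph{Case 0: $\tilde V_r\le\epsilon/2$ for all $r\in[k]$.}
Take the singleton class, $P_t=(1-\gamma)\delta_0+\gamma\delta_t$, independent uniform signs and $q=L\gamma/4$. All discrepancies are at most $\gamma$, so~\eqref{eq:profile} holds, and~\eqref{eq:sep} holds with $\beta=\gamma$. The unlabeled data do not depend on the signs, and Lemma~\ref{lem:signs} gives $\cR\ge\epsilon/64$.

\medskip
Otherwise let $r$ be the smallest index with $\tilde V_r>\epsilon/2$. Then $\Delta_{r'}\ge\gamma$ for all $r'<r$. Consequently,~\eqref{eq:profile} holds for every problem that has at most $r$ distinct marginals and whose $1$-medoid cost is at most $\gamma$. One of the at most four terms of $\tilde V_r$ exceeds $\epsilon/8$.

\paragraph{Case 1: $rd/(km)>\epsilon/8$.}
Let $b=d-1$ and $N=\lceil66/\epsilon\rceil$. The domain consists of $b$ blocks of $N$ points and one further block $\{z_1,\dots,z_r\}$. Let $\cH$ contain the functions with at most one positive point in each of these $d$ blocks, so that $\operatorname{VC}(\cH)\le d$. Divide the tasks into $r$ groups of size at least $\lfloor T/r\rfloor\ge T/(2r)$. The tasks in group $a$ are identical. Their marginal puts mass $\gamma$ on $z_a$ and spreads the rest uniformly over the first $b$ blocks. Their labeling function has one positive point $\theta_{aj}$ in each block $j\le b$ and no others. The $\theta_{aj}$ are independent and uniform. Tasks from different groups have $\disc_{st}=\gamma$ and $\lambda_{st}\le2/N\le L\gamma$, so~\eqref{eq:smooth} and~\eqref{eq:profile} hold.

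Let $Z_{aj}$ count the labels that the learner receives from group $a$ in block $j$, so that $\sum_{a,j}Z_{aj}\le km$. For every task $t$ in group $a$ we claim that
\begin{equation}\label{eq:needle}
\Pr(h_t=f_t\text{ on block }j)\le(2\E Z_{aj}+1)/N.
\end{equation}
Condition on all randomness except $\theta_{aj}$, which remains uniform, and reveal the labels one at a time. Consider the run in which all labels from group $a$ in block $j$ are negative, and suppose that they concern $\ell$ distinct points. If $\theta_{aj}$ is none of these points, the actual run coincides with this one, and its output is correct on the block for at most one value of $\theta_{aj}$. So the conditional probability in~\eqref{eq:needle} is at most $(\ell+1)/N$. If $\theta_{aj}$ is the $i$-th of the points, then $Z_{aj}\ge i$, and if it is none of them, then $Z_{aj}\ge\ell$. The conditional mean of $Z_{aj}$ is thus at least $\ell/2$, which proves~\eqref{eq:needle}.

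Each incorrect block adds at least $1/(2bN)$ to $\er_t$. We sum over $\lfloor T/r\rfloor$ tasks from every group and use $km/(rb)\le16/\epsilon$:
\[
\E\,\er\ge\frac1{2r}\cdot\frac1{2bN}\Big(rb-\frac{2km+rb}{N}\Big)\ge\frac1{8N}\gtrsim\epsilon.
\]

\paragraph{Case 2: the second or the third term of $V_r$ exceeds $\epsilon/8$.}
Then $r\ge2$. We use the coordinate class and divide the tasks into groups of size at most $s$, as follows.
\begin{itemize}
\item For the second term take $M=2^{d-2}$ and $\lfloor r/2\rfloor$ groups, with $s=\lceil T/\lfloor r/2\rfloor\rceil\le4T/r$. Then $\gamma^2\le16rd/(nT)$, so $ns\gamma^2\le64d$.
\item For the third term take $M=\min\{2^{d-2},\lfloor r/2\rfloor\}$ and $s=1$. Then $ns\gamma^2\le16\min\{d,\log r\}$.
\end{itemize}
We have $\log(1+2^{d-2})\ge d/4$ and $\log(1+\lfloor r/2\rfloor)\ge\frac12\log r$. So in both situations
\[
ns\gamma^2\le256\log(1+M)\le64^2\log(1+M/16).
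\]
Put $\beta=\gamma/64$ and $q=L\beta/4$. Independently draw a uniform $\theta_a\in[M]$ for every group and a uniform sign for every task, and let $P_t=P_{\theta_a,\sigma_t}$ in group $a$. There are at most $2\lfloor r/2\rfloor$ distinct marginals, all discrepancies are at most $\gamma$, and~\eqref{eq:sep} holds.

Given the signs, the groups are independent. By~\eqref{eq:chi}, the unlabeled data of a group have $\chi^2\le1/16$, and hence total variation at most $1/8$, from a law that does not depend on the signs. Changing one sign therefore changes the law of all unlabeled data by at most $1/4$. Lemma~\ref{lem:signs} gives $\cR\ge q/8\gtrsim\epsilon$.

\paragraph{Case 3: the protocol is passive and $(r-1)/k>\epsilon/8$.}
Form $r-1$ small groups of $s=\lfloor T/(2k)\rfloor\ge T/(4k)$ tasks each. Their total weight is $w=(r-1)s/T\in(\epsilon/32,1/2]$. Let $\beta=\min\{\gamma/w,1/L\}$ and $q=L\beta/4$, and take the singleton class. The tasks in small group $a$ have $P_t=(1-\beta)\delta_0+\beta\delta_a$ and a common uniform sign, drawn independently for each group. All other tasks have $P_t=\delta_0$ and sign $1$. There are $r$ distinct marginals, the $1$-medoid cost is at most $w\beta\le\gamma$, and~\eqref{eq:sep} holds.

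The set $I$ misses a given small group with probability at least $1-sk/T\ge1/2$. In that event the sign of the group is independent of everything the learner sees. Hence $\E\,\er\ge wq/4=\min\{\epsilon/2,w\}/16\gtrsim\epsilon$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}
We run steps 1--3 of Algorithm~1 with
\[
\Gamma(\pi)=\min_{\text{allocations}}\ \sum_ap_a\sqrt{\frac{du}{k_am}}
\]
and with a minimizing allocation. Let $m_i$ be the number of labeled reserved points of task $i$, and $N_a=\sum_{i\in I_a}m_i$. For $t\in J_a$ the vector $\hat\alpha^t$ is supported on $I_a$ with $\hat\alpha^t_i=m_i/N_a$. If $N_a=0$, it is uniform on $I_a$.

\subsection{Round the weights to a partition}
\begin{lemma}\label{lem:round}
For all $|I|\le k$ and $\alpha^1,\dots,\alpha^T\in\Lambda^I$ there is a partition $\pi$ with $W(\pi)\le8F(I,\alpha)$ and $\Gamma(\pi)\le4F(I,\alpha)$.
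\end{lemma}

\begin{proof}
Put $F_t=\sum_i\alpha^t_i\disc_{ti}+\sqrt{du/m}\,\|\alpha^t\|_2$, so that $F$ is the average of the $F_t$. Let $B_t=\{i\in I:\disc_{ti}\le2F_t\}$. By the inequalities of Markov and Cauchy--Schwarz, $\frac12\le\sum_{i\in B_t}\alpha^t_i\le\sqrt{|B_t|}\,\|\alpha^t\|_2$. Hence
\begin{equation}\label{eq:ball}
\sqrt{du/(|B_t|m)}\le2F_t.
\end{equation}
Go through the tasks in order of increasing $F_t$, and make $t$ a center unless an earlier center is within discrepancy $4F_t$ of it. The sets $B_s$ of different centers are nonempty and disjoint. Every task $t$ has a center $z(t)$, possibly $t$ itself, with $F_{z(t)}\le F_t$ and $\disc_{t,z(t)}\le4F_t$.

If $t\in B_s$ for a center $s$, then $F_s\le2F_t$. Otherwise $z(t)$ would precede $s$ and satisfy $\disc_{s,z(t)}\le2F_s+4F_t<4F_s$, so $s$ would not be a center. Assign such a task $t$ to $s$, and every other task $t$ to $z(t)$. In both cases the assigned center $s$ satisfies $\disc_{ts}\le4F_t$ and $F_s\le2F_t$. The first inequality gives $W(\pi)\le8F$. The cell of $s$ contains $B_s$, so the numbers $|B_s|$ form an allocation, and the second inequality together with~\eqref{eq:ball} gives $\Gamma(\pi)\le4F$.
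\end{proof}

Since $k_a\le|J_a|$, $m\le n$ and $u\ge1$, we have $U(\pi)\le\Gamma(\pi)$. Lemmas~\ref{lem:select} and~\ref{lem:round} therefore show that with probability at least $1-6e^{-u}$,
\begin{equation}\label{eq:stepA}
\|\bQ^{\hat\pi}-\bD\|+\Gamma(\hat\pi)\lesssim R.
\end{equation}

\subsection{Bound the discrepancies of the labeled tasks}
Let $X_t=\disc(D_t,Q^{\hat\pi}_t)$ and $\xi_t=(\disc(S''_t,D_t)-\zeta)_+$, and let $\bar X_a$ and $\bar\xi_a$ be their averages over the cell $J_a$ of $\hat\pi$. Put $Y_a=\big(\frac1{k_a}\sum_{i\in I_a}\min\{X_i,3\zeta\}-2\bar X_a\big)_+$. We claim that
\begin{equation}\label{eq:core}
\frac1{k_a}\sum_{i\in I_a}X_i\le4\bar X_a+Y_a+2\bar\xi_a+\frac1{k_a}\sum_{i\in I_a}\xi_i.
\end{equation}
If $k_a\ge|J_a|/2$, the left-hand side is at most $2\bar X_a$. Otherwise, for every $i\in J^\circ_a$, at least half of the tasks in the cell have a value $\disc(S''_t,Q^{\hat\pi}_t)$ no smaller than that of $i$. The value of $i$ is thus at most $2(\bar X_a+\zeta+\bar\xi_a)$, and $X_i\le3\zeta+2\bar X_a+2\bar\xi_a+\xi_i$. This remains true with $\min\{X_i,3\zeta\}$ in place of $3\zeta$, and averaging gives~\eqref{eq:core}.

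For $t\in J_a$ let $w_t=\frac13\big(\frac2T+\frac{p_a}{k_a}\one[t\in I_a]\big)$. These numbers sum to one, and $\E[w_t\mid\bS',\bS'']\le4/(3T)$. Lemmas~\ref{lem:vc} and~\ref{lem:conc} give $\Pr(\xi_t>y)\le e^{-2n'y^2}$, and so $\E e^{n'\xi_t^2}\le2$. By Jensen's inequality,
\[
\E\exp\Big(n'\Big(\sum_tw_t\xi_t\Big)^2\Big)\le\sum_t\E\big[w_te^{n'\xi_t^2}\big]\le\frac83.
\]
Hence, with probability at least $1-3e^{-u}$,
\begin{equation}\label{eq:stepB}
\sum_ap_a\Big(2\bar\xi_a+\frac1{k_a}\sum_{i\in I_a}\xi_i\Big)=3\sum_tw_t\xi_t\le3\sqrt{u/n'}\lesssim R.
\end{equation}

\subsection{Relate the errors to the training errors}
Condition on $\bS'$ and $\bS''$. The average in the definition of $Y_a$ has mean at most $2\bar X_a$. Lemma~\ref{lem:conc} therefore gives $\|Y_a\|_\psi\le3\zeta/\sqrt{k_a}\lesssim\sqrt{d/(k_am)}$.

Call a cell \emph{poor} if $N_a<k_am/6$. Since $\E N_a\ge k_am/3$, this has probability at most $e^{-k_am/18}$, so its indicator has $\psi$-norm at most $\sqrt{18/(k_am)}$. Put $G_a=1$ for poor cells, and otherwise
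\[
G_a=\sup_{h\in\cH}\Big|\sum_{i\in I_a}\frac{m_i}{N_a}\big(\er_i(h)-\eer_i(h)\big)\Big|.
\]
Given $I_a$ and the labeled positions, the reserved points are independent. By Lemmas~\ref{lem:vc} and~\ref{lem:conc}, the supremum exceeds $c_1\sqrt{d/N_a}+y$ with probability at most $e^{-2N_ay^2}$. It follows that $\|G_a\|_\psi\lesssim\sqrt{d/(k_am)}$. By the triangle inequality for $\|\cdot\|_\psi$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:stepC}
\sum_ap_a(Y_a+G_a)\lesssim\sum_ap_a\sqrt{\frac{du}{k_am}}=\Gamma(\hat\pi).
\end{equation}
For $t\in J_a$ and all $h\in\cH$ we have
\[
\er_t(h)\le\sum_i\hat\alpha^t_i\big(\eer_i(h)+\lambda_{ti}+\disc_{ti}\big)+G_a,\qquad
\sum_i\hat\alpha^t_i\disc_{ti}\le G_a+X_t+\frac6{k_a}\sum_{i\in I_a}X_i.
\]
In a poor cell both inequalities are trivial. In any other cell they follow from Lemma~\ref{lem:transfer} and from $\hat\alpha^t_i\le6/k_a$. We average over $t$, insert~\eqref{eq:core} and use $\sum_ap_a\bar X_a=\|\bQ^{\hat\pi}-\bD\|$. The bounds~\eqref{eq:stepA}, \eqref{eq:stepB} and~\eqref{eq:stepC} hold together with probability at least $1-11e^{-u}=1-\delta$, and they give both claims of the theorem.\qed

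\section{Proofs of Propositions~\ref{prop:fail} and~\ref{prop:fixed}}\label{app:examples}
\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $\X^0=[-1,1]$. Let $\cH^0$ consist of the functions whose positive set either has at most $n$ elements or equals $(0,1]$. Consider the signed problem with $q=1/2$, independent uniform signs and $P_t$ uniform on $\sigma_t\cdot(0,1]$. Then $\operatorname{VC}(\cH)\le n+2$ and $\lambda_{st}=\disc_{st}=\frac12\one[\sigma_s\ne\sigma_t]$. The $2$-medoid cost is zero, so the argument of Appendix~\ref{app:upper} with $r=2$ gives the bound for Algorithm~1, for all values of the signs.

Let $n_t$ be the number of points of $S_t$ in $\X^0$. Almost surely all such points are distinct, and then $\disc(S_s,S_t)=\max\{n_s,n_t\}/n$ for $s\ne t$. These values are independent of the signs, and the algorithm of~\cite{PL} computes $I$ and $\alpha$ from them alone. For $t\notin I$ its predictor $h_t$ depends only on $\alpha^t$ and on the data of the tasks in $I$, so $h_t(x_*)\ne\sigma_t$ with probability $1/2$. Its expected error is at least $q(1-k/T)/2\ge1/8$ on average over the signs, and hence for some choice of them.
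\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Take the coordinate class with $M=2^{d-2}$, and let $\beta^2=\min\{1,\frac1n\log(1+\frac{M}{16k})\}$ and $q=\beta/4$. Since $M/(16k)\ge2^{d/2}/64$, we have $\beta\gtrsim\min\{1,\sqrt{d/n}\}$. Give half of the tasks in $I$ the sign $1$ and the other half the sign $-1$. Give all unlabeled tasks one common uniform sign $\sigma$. Every task with sign $\sigma$ has $P_t=P_0$. Each of the other $k/2$ tasks has $P_t=P_{\theta_t,1}$ with its own independent uniform $\theta_t$. Then~\eqref{eq:sep} holds.

By~\eqref{eq:chi} and independence, for either value of $\sigma$ the unlabeled data have $\chi^2\le(1+\frac1{16k})^{k/2}-1\le\frac1{16}$ from the law in which every $P_t$ equals $P_0$. The labeling functions of the tasks in $I$ do not depend on $\sigma$. So the two laws of the learner's observations are at total variation at most $1/4$, and every unlabeled task has expected error at least $3q/8$. At least half of the tasks are unlabeled, which proves the claim.
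\end{proof}

\end{document}
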